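# A short proof of the AmbientFlow recovery bound

Claude

*Autonomous unpublished manuscript*

## Abstract

AmbientFlow learns a generative model of objects from their noisy, incomplete measurements. Its main theorem bounds the Wasserstein distance between the learned and true object distributions under a restricted isometry condition. In this work, that bound is proved in three short steps, without auxiliary lemmas, and its constant is improved from $1+\|H\|_2/\sqrt{1-\delta}$ to $\max\{1,\|H\|_2/\sqrt{1-\delta}\}$. As in the original proof, the isometry constant $\delta$ is applied to differences of $k$-sparse objects. The original statement denotes it by $\delta_k$. If this is read literally as the constant of order $k$, the statement is shown to be true for every square sparsifying transform, but false for some redundant ones.

## 1 Introduction

Generative models are useful priors in computed imaging, but the clean objects needed to train them are often unavailable. AmbientGAN (Bora et al., 2018) addresses this by matching the distributions of real and simulated measurements. AmbientFlow (Kelkar et al., 2024) does the same for invertible generative models, by use of an importance-weighted variational objective. When the imaging operator has a null space, the measurement distribution does not determine the object distribution. Kelkar et al. therefore add a compressibility constraint, and their main result (Theorem 3.2 in their paper) bounds the error of the recovered distribution.

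Their proof, which appears to be the only one in the literature, combines five ingredients:

1. a chain of variational bounds and its equality case, asserted by analogy with Burda et al. (2016);
2. a lemma that evaluates the Wasserstein distance from a distribution to its projection;
3. a stability estimate for arbitrary pairs of objects, assembled from estimates in the object, transform and measurement domains;
4. an identity, stated without proof, between transport problems in the object and measurement domains;
5. deconvolution of the noise.

This work makes two contributions. First, a proof is given that retains only the deconvolution as it stands. The variational chain is replaced by one use of $\log t\le t-1$. The two distributions are then coupled *before* any estimate is made, so that paired objects differ by a null vector of the imaging operator. No transport problem in the measurement domain arises, and a one-line inequality for null vectors finishes the proof with a better constant. Second, the order of the isometry constant is settled. The original proof applies $\delta_k$ to a vector that is only $2k$-sparse, and a counterexample shows that the statement itself needs correcting at this point.

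Section 2 reviews the setting and earlier tools, Section 3 states the results, Section 4 gives the counterexample, and Section 5 concludes. The complete proof of the main theorem is Appendix A.1.

## 2 Background

**Incomplete measurements of compressible objects.** An object $\mathbf f\in\mathbb R^n$ is observed through $\mathbf g=H\mathbf f+\mathbf n$, where $H\in\mathbb R^{m\times n}$ and the noise $\mathbf n$ is independent of $\mathbf f$. The sparsifying transform $\Phi\in\mathbb R^{l\times n}$, $l\ge n$, has full rank, and its pseudoinverse satisfies $\|\Phi^+\|_2\le1$. Hence

$$\|\mathbf x\|_2\le\|\Phi\mathbf x\|_2\le\|\Phi\mathbf x\|_1,\qquad \mathbf x\in\mathbb R^n. \tag{1}$$

For $k\ge1$, the set of $k$-sparse objects is $\mathcal S_k=\{\mathbf x:\|\Phi\mathbf x\|_0\le k\}$.

**Definition 2.1** (Restricted isometry property). The constant $\delta_j$ is the least nonnegative number such that $\big|\|H\mathbf x\|_2^2-\|\mathbf x\|_2^2\big|\le\delta_j\|\mathbf x\|_2^2$ for all $\mathbf x\in\mathcal S_j$. Following Kelkar et al. (2024), the restricted isometry property (RIP) means that $\delta_k+\delta_{2k}+\delta_{3k}<1$.

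**Null vectors and couplings.** The ideas combined below are individually known. Bounding a null vector by its distance to $\mathcal S_k-\mathcal S_k$ is the null space property of Cohen et al. (2009), which Bourrier et al. (2014) extended to general models. For subspace models, Binev et al. (2017) removed an additive 1 from a similar constant by use of the angle between subspaces, and Eq. (7) below is an elementary form of that idea. Coupling two distributions over a common image is the gluing construction of optimal transport (Villani, 2009). Related disintegration arguments give Wasserstein bounds in Li et al. (2024) and Baptista et al. (2026).

**Variational objectives and noise.** Domke and Sheldon (2018) interpret the gap in an importance-weighted bound as a divergence between joint distributions. The argument used here is the textbook proof of Gibbs' inequality, applied to an average of weights. The noise is removed with characteristic functions, as in Bora et al. (2018) and Kelkar et al. (2024).

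## 3 Approach

**Notation.** The densities of the true objects, measurements and noise are $q_{\mathbf f}$, $q_{\mathbf g}$ and $q_{\mathbf n}$. The generative model has density $p_\theta$ and induces the posterior $p_\theta(\mathbf f\mid\mathbf g)\propto p_\theta(\mathbf f)\,q_{\mathbf n}(\mathbf g-H\mathbf f)$. The posterior network has conditional density $p_\phi(\mathbf f\mid\mathbf g)$. As is implicit in the original work, $\mathbb E\log q_{\mathbf g}(\mathbf g)$ is finite.

Let $\operatorname{proj}$ be a measurable Euclidean nearest-point map onto $\mathcal S_k$, and let $r(\mathbf f)=\mathbf f-\operatorname{proj}\mathbf f$. The distribution of $\operatorname{proj}\mathbf f$ for $\mathbf f\sim q_{\mathbf f}$ is denoted by $q_{\mathbf f}^{\mathcal S_k}$. The Wasserstein distance $W_1(p\,\|\,q)$ is the infimum of $\mathbb E\|\mathbf f-\mathbf f'\|_2$ over couplings of $\mathbf f\sim p$ and $\mathbf f'\sim q$.

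Fix $M\ge1$. Draw $\mathbf g\sim q_{\mathbf g}$, and then draw $\mathbf f_1,\dots,\mathbf f_M$ independently from $p_\phi(\cdot\mid\mathbf g)$. The AmbientFlow objective is

$$\mathcal L_M(\theta,\phi)=\mathbb E\log\left[\frac1M\sum_{i=1}^M\frac{p_\theta(\mathbf f_i)\,q_{\mathbf n}(\mathbf g-H\mathbf f_i)}{p_\phi(\mathbf f_i\mid\mathbf g)}\right],$$

and the training problem is

$$\max_{\theta,\phi}\ \mathcal L_M(\theta,\phi)\quad\text{subject to}\quad\mathbb E\|\Phi\, r(\mathbf f_1)\|_1<\epsilon. \tag{2}$$

**Theorem 3.1.** *Suppose that:*

1. $W_1(q_{\mathbf f}\,\|\,q_{\mathbf f}^{\mathcal S_k})\le\epsilon'$;
2. *for some $\delta<1$, $(1-\delta)\|\mathbf s\|_2^2\le\|H\mathbf s\|_2^2$ for all $\mathbf s\in\mathcal S_k-\mathcal S_k$ (the RIP implies this with $\delta=\delta_{2k}$);*
3. *the characteristic function $\chi_{\mathbf n}$ of the noise has full support, i.e. it is nonzero on a dense subset of $\mathbb R^m$;*
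4. *some pair $(\theta,\phi)$ with $p_\theta=q_{\mathbf f}$ and $p_\phi(\cdot\mid\mathbf g)=p_\theta(\cdot\mid\mathbf g)$ is feasible for Eq. (2).*

*Let $\kappa=\max\{1,\|H\|_2/\sqrt{1-\delta}\}$. Then every solution $(\hat\theta,\hat\phi)$ of Eq. (2) satisfies*

$$W_1(p_{\hat\theta}\,\|\,q_{\mathbf f})\le\kappa\,(\epsilon+\epsilon')\le\left(1+\frac{\|H\|_2}{\sqrt{1-\delta}}\right)(\epsilon+\epsilon'). \tag{3}$$

The proof is given in Appendix A.1.

Conditions 1, 3 and 4 are those of Kelkar et al. They write $\mathbb C^m$ in condition 3, and that version is also covered: a characteristic function defined on all of $\mathbb C^m$ is entire and equals 1 at the origin, so its real zeros are nowhere dense.

Condition 2 is the only form in which the original proof uses the RIP. There the constant is called $\delta_k$, and the conclusion is printed as

$$W_1(p_{\hat\theta}\,\|\,q_{\mathbf f})\le\left(1+\frac{\|H\|_2}{\sqrt{1-\delta_k}}\right)(\epsilon+\epsilon'). \tag{4}$$

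Thus, if $\delta_k$ has the meaning it takes in that proof, Theorem 3.1 contains the original theorem. If $\delta_k$ is instead taken literally from Definition 2.1, Eq. (4) is false in general, as Section 4 shows. The following supplement, which is not needed for Theorem 3.1, gives two broad cases in which the literal reading survives.

**Proposition 3.2.** *Suppose that conditions 1, 3 and 4 and the RIP hold. If $\|H\|_2\le1+\sqrt2$, or if $\Phi$ is square, then every solution of Eq. (2) satisfies Eq. (4) with the $\delta_k$ of Definition 2.1.*

The proof is given in Appendix A.2.

## 4 Case study

A three-dimensional toy problem shows that the literal reading of Eq. (4) fails and that $\kappa$ is sharp. Under condition 4 the true distribution is always one solution of Eq. (2), so Eq. (4) has content only as a claim about every solution.

**Imaging model.** Let $k=1$, $\eta>0$, $q_{\mathbf n}=\mathcal N(\mathbf 0,I_2)$, and

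$$H=\frac15\begin{pmatrix}4&4&0\\3&-3&60\end{pmatrix},\qquad \Phi\mathbf x=(x_1,\,x_2,\,x_3,\,\eta x_3,\,\eta x_3,\,\eta x_3).$$

Then $\|\Phi^+\|_2=1$, the set $\mathcal S_1$ is the union of the first two coordinate axes, and $\mathcal S_2=\mathcal S_3$ is the plane $x_3=0$. On this plane, $\|H\mathbf x\|_2^2=x_1^2+x_2^2+\frac{14}{25}x_1x_2$. Hence $\delta_1=0$ and $\delta_2=\delta_3=7/25$, and the RIP holds. The rows of $H$ are orthogonal, so $\|H\|_2^2=3618/25$. With $\delta=\delta_2$, this gives $\kappa=\sqrt{201}$.

**Distributions and networks.** Let $\mathbf a=(1,0,0)$ and $\mathbf b=(0,1,\frac1{10})$, so that $H\mathbf a=H\mathbf b$. The densities $q_{\mathbf f}=\mathcal N(\mathbf a,\eta^2I_3)$ and $p=\mathcal N(\mathbf b,\eta^2I_3)$ then produce the same measurement distribution. Take any network classes that contain the affine flows and the affine conditional flows. These represent both densities and their Gaussian posteriors exactly. Set

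$$\epsilon'=\mathbb E_{q_{\mathbf f}}\|r\|_2,\qquad\epsilon=\eta+\max\{\mathbb E_{q_{\mathbf f}}\|\Phi r\|_1,\ \mathbb E_p\|\Phi r\|_1\}.$$

Each density, paired with its own posterior, is feasible and has $\mathcal L_M=\mathbb E\log q_{\mathbf g}(\mathbf g)$. By Eq. (5) below, this is the maximum possible value. Therefore conditions 1–4 hold, and $p_{\hat\theta}=p$ is a solution of Eq. (2).

**Results.** Comparing means gives, for every $\eta$,

$$W_1(p\,\|\,q_{\mathbf f})\ge\|\mathbf a-\mathbf b\|_2=\sqrt{201}/10>1.41.$$

The map $r$ is continuous at $\mathbf a$ and $\mathbf b$, with $r(\mathbf a)=\mathbf 0$ and $r(\mathbf b)=(0,0,\frac1{10})$, and it satisfies $\|r(\mathbf x)\|_2\le\|\mathbf x\|_2$. By dominated convergence, $\epsilon'\to0$ and $\epsilon\to\frac1{10}$ as $\eta\to0$. The right side of Eq. (4) therefore tends to $(1+\|H\|_2)/10<1.31$, and Eq. (4) fails for small $\eta$.

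In contrast, $\kappa(\epsilon+\epsilon')\to\sqrt{201}/10$. Hence $\kappa$ cannot be replaced in Theorem 3.1 by $c\kappa$ for any fixed $c<1$.

## 5 Discussion and conclusion

The AmbientFlow guarantee was reduced to three observations: an optimal pair of networks defines a single joint distribution, equal measurement distributions give a coupling along the null space, and a null vector cannot be close in angle to a difference of sparse objects. The proof uses no property of the networks except that they define densities, so it applies to other models trained by Eq. (2).

Like the original theorem, the result concerns exact maximizers of the population objective. Finite datasets, optimization error and the penalized objective used in practice are outside its scope.

## Appendix A: Theoretical analysis for Section 3

### A.1 Proof of Theorem 3.1

The idea is to pair each learned object with a true object that has exactly the same noiseless measurement. Only two standard facts are used without proof: a characteristic function is continuous and determines its distribution, and random vectors in Euclidean spaces have regular conditional distributions.

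*Proof.* **Step 1: optimality makes two joint densities equal.** For any $(\theta,\phi)$, consider the probability densities

$$P(\mathbf f,\mathbf g)=p_\theta(\mathbf f)\,q_{\mathbf n}(\mathbf g-H\mathbf f),\qquad Q(\mathbf f,\mathbf g)=q_{\mathbf g}(\mathbf g)\,p_\phi(\mathbf f\mid\mathbf g).$$

Let $w_i=P(\mathbf f_i,\mathbf g)/Q(\mathbf f_i,\mathbf g)$, and let $\bar w$ be their average. Since $(\mathbf f_i,\mathbf g)\sim Q$, one has $\mathbb Ew_i=\int_{Q>0}P\le1$. Therefore

$$\mathcal L_M(\theta,\phi)-\mathbb E\log q_{\mathbf g}(\mathbf g)=\mathbb E\log\bar w\le\mathbb E\bar w-1\le0. \tag{5}$$

The feasible pair in condition 4 has $P=Q$ and makes the left side zero. Hence equality holds throughout at $(\hat\theta,\hat\phi)$, which is fixed from now on.

Since $\log t<t-1$ for $t\ne1$, it follows that $\bar w=1$ almost surely. Given $\mathbf g$, the $w_i$ are then iid in $[0,M]$, with mean 1 and variance $M\operatorname{Var}(\bar w\mid\mathbf g)=0$. Thus $P=Q$ almost everywhere on $\{Q>0\}$. Both integrate to 1, so $P=Q$ almost everywhere.

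**Step 2: coupling along the null space.** Let $\mathbf f\sim p_{\hat\theta}$ and $\mathbf f'\sim q_{\mathbf f}$. Equality of the $\mathbf g$-marginals of $P$ and $Q$ gives $\chi_{H\mathbf f}\,\chi_{\mathbf n}=\chi_{H\mathbf f'}\,\chi_{\mathbf n}$. By condition 3 and continuity, $\chi_{H\mathbf f}=\chi_{H\mathbf f'}$, so $H\mathbf f$ and $H\mathbf f'$ have a common distribution. Draw $\mathbf y$ from it, and then draw $\mathbf f$ and $\mathbf f'$ from their conditional distributions given $H\mathbf f=\mathbf y$ and $H\mathbf f'=\mathbf y$. This couples $p_{\hat\theta}$ and $q_{\mathbf f}$ so that $\mathbf v=\mathbf f-\mathbf f'$ satisfies $H\mathbf v=\mathbf 0$ almost surely. Moreover,

$$\mathbb E\|r(\mathbf f)\|_2\le\mathbb E\|\Phi r(\mathbf f)\|_1<\epsilon,\qquad\mathbb E\|r(\mathbf f')\|_2\le\epsilon'. \tag{6}$$

The first bound is Eq. (1) followed by the constraint in Eq. (2), because the $\mathbf f$-marginals of $P$ and $Q$ agree. The second follows from condition 1, because moving $\mathbf f'$ to any point of $\mathcal S_k$ costs at least $\|r(\mathbf f')\|_2$.

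**Step 3: bounding the null vector.** Let $\mathbf s=\operatorname{proj}\mathbf f-\operatorname{proj}\mathbf f'$. If $\mathbf v$ and $\mathbf s$ are nonzero, put $t=\|\mathbf s\|_2^2/\|\mathbf v\|_2^2$. Condition 2 and $H\mathbf v=\mathbf 0$ give

$$(1-\delta)\,t\,\|\mathbf v\|_2^2\le\|H\mathbf s\|_2^2=\|H(\mathbf s-t\mathbf v)\|_2^2\le\|H\|_2^2\,\|\mathbf s-t\mathbf v\|_2^2=\|H\|_2^2\;t\,\|\mathbf v-\mathbf s\|_2^2, \tag{7}$$

where the last equality follows by expanding the squares. Hence $\|\mathbf v\|_2\le\kappa\|\mathbf v-\mathbf s\|_2$. This also holds when $\mathbf v$ or $\mathbf s$ is zero, since $\kappa\ge1$. Finally, $\mathbf v-\mathbf s=r(\mathbf f)-r(\mathbf f')$, so Eq. (6) gives

$$W_1(p_{\hat\theta}\,\|\,q_{\mathbf f})\le\mathbb E\|\mathbf v\|_2\le\kappa\,(\epsilon+\epsilon').\qquad\blacksquare$$

### A.2 Proof of Proposition 3.2

*Proof.* Since $\delta_{2k}\le\delta_{3k}$, the RIP gives $\delta_{2k}<\frac12$. If $\|H\|_2\le1+\sqrt2$, then Theorem 3.1 with $\delta=\delta_{2k}$ has

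$$\kappa\le\max\{1,\sqrt2\,\|H\|_2\}\le1+\|H\|_2,$$

and Eq. (4) follows.

Now let $\Phi$ be square and $\|H\|_2>1+\sqrt2$. The constant in Eq. (4) exceeds $2\sqrt2$, so it suffices to show that $\mathbb E\|\mathbf v\|_2\le2\sqrt2\,\epsilon$ for the coupling of Step 2.

Let $\mathbf c=\Phi\mathbf v$, and let $T$ be the union of the supports of $\Phi\operatorname{proj}\mathbf f$ and $\Phi\operatorname{proj}\mathbf f'$. Then $|T|\le2k$ and

$$\sigma:=\sum_{j\notin T}|c_j|\le\|\Phi r(\mathbf f)\|_1+\|\Phi r(\mathbf f')\|_1.$$

Each term on the right has mean less than $\epsilon$, the first by Eq. (6) and the second by the feasibility in condition 4. Thus $\mathbb E\sigma<2\epsilon$.

The columns $\mathbf d_j$ of $\Phi^{-1}$ have norm at most 1. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\mathbf d_j:j\in T\}\subset\mathcal S_{2k}$. Put $\mathbf x=\Pi\mathbf v$ and $\mathbf u_j=(I-\Pi)\mathbf d_j$. Then

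$$\mathbf v=\mathbf x+\sum_{j\notin T}c_j\mathbf u_j,\qquad\mathbf u_j\perp\mathbf x,\qquad\|\mathbf u_j\|_2\le1,\qquad\operatorname{span}\{\mathbf x,\mathbf u_j\}\subset\mathcal S_{2k+1}\subset\mathcal S_{3k}.$$

For orthonormal $\mathbf e,\mathbf e'$ whose span lies in $\mathcal S_{3k}$, the usual polarization argument (Candès, 2008) gives

$$|\langle H\mathbf e,H\mathbf e'\rangle|=\tfrac14\left|\|H(\mathbf e+\mathbf e')\|_2^2-\|H(\mathbf e-\mathbf e')\|_2^2\right|\le\delta_{3k}.$$

Since $H\mathbf v=\mathbf 0$, it follows that

$$(1-\delta_{2k})\|\mathbf x\|_2^2\le\|H\mathbf x\|_2^2=-\sum_{j\notin T}c_j\langle H\mathbf x,H\mathbf u_j\rangle\le\delta_{3k}\,\sigma\,\|\mathbf x\|_2.$$

The RIP gives $\delta_{3k}<1-\delta_{2k}$, so $\|\mathbf x\|_2\le\sigma$. Also, $\mathbf v-\mathbf x$ is orthogonal to $\mathbf x$ and has norm at most $\sigma$. Therefore $\|\mathbf v\|_2\le\sqrt2\,\sigma$, and taking expectations completes the proof. $\blacksquare$
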